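\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{Integral Formulas for Singular Value Densities of Products of Rectangular Gaussian, Truncated Unitary and Invariant Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We express the limiting density of the squared singular values of a product of Gaussian and truncated unitary matrices as one real integral of an elementary function. The numbers of factors and the limiting dimension ratios are arbitrary, the input dimension being the smallest. This extends a formula of Neuschel for asymptotically square factors and truncation ratio one half. The underlying theorem covers every measure covered by his general theorem, and replaces its algebraic equation and root counting hypothesis by a single inequality. The same method expresses the density of every freely multiplicatively infinitely divisible law on the half-line through one explicit integral. It also expresses the density of the free multiplicative convolution of any two probability measures on the half-line, other than point masses, through two explicit integrals.
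\end{abstract}

\section{Introduction}

Consider a product of independent random matrices
\begin{equation}\label{product}
Y=G_r\cdots G_{s+1}T_s\cdots T_1,\qquad r\geq1,\quad 0\leq s\leq r,
\end{equation}
whose \(j\)-th factor has size \((n+\nu_j)\times(n+\nu_{j-1})\), where \(\nu_0=0\) and \(\nu_j\geq0\). The \(G_j\) are complex Ginibre matrices, and \(T_j\) is a corner of a Haar unitary matrix of order \(\ell_j\). We let all dimensions grow proportionally:
\[
\nu_j/n\to a_j\in[0,\infty)\quad(j\leq r),\qquad \ell_j/n-1\to b_j\in(a_j,\infty)\quad(j\leq s).
\]
By asymptotic freeness (see \cite{Voi,Collins,IK}), the eigenvalue distribution of \(n^{s-r}Y^\ast Y\) tends to the compactly supported measure \(\mu_{a,b}\) with \(S\)-transform \(y\mapsto1/\Phi(1+y)\), where
\[
\Phi(t)=\frac{(t+a_1)\cdots(t+a_r)}{(t+b_1)\cdots(t+b_s)}.
\]
For a probability measure \(\mu\) on \([0,\infty)\) we write \(F_\mu(z)=\int(z-t)^{-1}d\mu(t)\) and \(w_\mu(z)=zF_\mu(z)\). By the density of \(\mu\) we mean that of its absolutely continuous part. All we use about \(\mu_{a,b}\) is that its function \(w\) solves
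\begin{equation}\label{alg}
w\,\Phi(w)=z(w-1),\qquad w(\infty)=1.
\end{equation}

The closest earlier work is that of Neuschel \cite{Neu}. He considers measures on an interval \([0,x^\ast]\) with \(P(w)=zQ(w)\), where \(P,Q\) are real polynomials and \(\deg P\geq\deg Q+2\). His main assumption is that, for every \(x>0\), the polynomial \(P-xQ\) has exactly two roots in a fixed sector \(|\arg t|\leq\alpha\) and none on its boundary. Together with some sign and nonvanishing conditions, this yields the density
\begin{equation}\label{neuschel}
\frac{1}{2\pi^2x}\Re\int_{\gamma_\alpha}\log\left(1-x\frac{Q(t)}{P(t)}\right)dt,
\end{equation}
where \(\gamma_\alpha\) bounds the upper half of the sector. He verifies the assumptions for \eqref{alg} when all \(a_j=0\), all \(b_j=1\) and \(r\geq s+2\), and treats \(r=s\) and \(r=s+1\) by trigonometric parameterizations. For other parameters the support may avoid the origin or split into several intervals, and an atom may appear. These cases lie outside his theorem.

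Equations of type \eqref{alg} have been solved in cases of low degree \cite{MNPZ}, and they have reappeared in the study of zeros of hypergeometric polynomials \cite{MMP,Wolfs}. For general free multiplicative convolutions, the descriptions of the density that we know are implicit. If one factor is infinitely divisible, the method of Biane \cite{Biane1} gives the density along a curve which is defined by a transcendental equation \cite{Zhong,HZ,BWZ}. For two arbitrary factors one has subordination functions \cite{Biane2}, which are limits of iterations \cite{BB} and extend continuously to the real line \cite{BBH1}. Numerical methods based on contour integrals are developed in \cite{CY}.

Our purpose is to give formulas in which no equation remains to be solved. They are built from the expression
\begin{equation}\label{Lambda}
\Lambda[V]=\left(\frac{1}{2\pi i}\int_{-\infty}^{\infty}\frac{\log V(t)}{(t+i)^2}\,dt\right)^{-1}-i\qquad(1/0=\infty).
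\end{equation}
In Section 2 we take the logarithm of the equation for \(w\). This removes the unwanted roots, so they need not be counted. Under a one-sided condition on an argument, Theorem \ref{general} gives the remaining root in the form \eqref{Lambda}. The theorem applies to all measures covered by \eqref{neuschel} (Remark \ref{contains}), and it requires neither an algebraic equation nor a bounded or connected support. In Theorem \ref{products} we deduce that, for all the above parameters,
\begin{equation}\label{main}
\frac{d\mu_{a,b}}{dx}(x)=\frac{1}{2\pi^2x}\int_{-\infty}^{\infty}\log\left|1+\frac{1-(1-1/t)^{1/r}}{(\Phi(t)/x)^{1/r}-1}\right|dt,\qquad x>0.
\end{equation}
If \(r=s\), we exclude \(x=1\) and take the principal value at infinity. We also determine the support and the leading term of the density at each endpoint.

Section 3 admits unitarily invariant factors with arbitrary limiting spectra. Theorem \ref{divisible} treats the convolution of a nondegenerate infinitely divisible law with a power of any measure other than \(\delta_0\). Theorem \ref{pair} treats any two probability measures \(\mu_1,\mu_2\) on \([0,\infty)\) which are not point masses. With \(H_j=F_{\mu_j}/(w_{\mu_j}-1)\), it shows that for almost every \(x>0\)
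\[
\frac{d(\mu_1\boxtimes\mu_2)}{dx}(x)=\frac1\pi\Im\frac{1}{x-\Lambda\big[xH_2(xH_1(t))-t\big]\,\Lambda\big[xH_1(xH_2(t))-t\big]}.
\]

Two classical ideas enter the proofs. Expressing a root through a Cauchy integral of a logarithm is the method of Burniston and Siewert \cite{BS}, and is related to Lagrange inversion. The factorization \eqref{BP} below is that of Berkson and Porta \cite{BP} for generators of holomorphic semigroups. We observe that the equations above can be written as the vanishing of such a generator. This gives one formula that is valid inside the support, outside it and at its edges.

\section{Density of singular values of products with arbitrary dimension ratios}

Let \(\HH\) be the open upper half-plane, \(\overline\HH=\HH\cup\RR\cup\{\infty\}\) and \(\Omega=\mathbb C\setminus[0,\infty)\). A function on \(\HH\) is evaluated on \(\RR\) as a limit from above. Logarithms are principal, with argument \(\pi\) on the negative axis. A \emph{Pick function} is an analytic function \(N\) on \(\HH\) with \(\Im N\geq0\). By Nevanlinna's theorem these are exactly the functions
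\[
c+\int_{\RR\cup\{\infty\}}K_t(\zeta)\,d\tau(t),\qquad K_t(\zeta)=\frac{1+t\zeta}{t-\zeta},\quad K_\infty(\zeta)=\zeta,
\]
with \(c\) real and \(\tau\) a finite positive measure. We first isolate the formula for a root on which everything else rests.

\begin{theorem}\label{root}
Let \(X\subset\RR\). Let \(V_z\not\equiv0\), \(z\in\HH\cup X\), be analytic functions on \(\HH\) which depend continuously on \(z\) in the sense of locally uniform convergence. Suppose that for each \(z\in\HH\) the function \(V_z\) vanishes at a point \(\omega(z)\in\HH\) and has the form
\begin{equation}\label{form}
V_z(\zeta)=p_0(\zeta)+p(\zeta)\int_{\RR\cup\{\infty\}}K_t(\zeta)\,d\tau(t),\qquad \frac{p(t)}{1+t^2}\,d\tau(t)\geq0.
\end{equation}
Here \(p_0,p\) are real polynomials of degree at most two and \(\tau\) is a finite signed measure, all of which may depend on \(z\). Then \(\omega\) extends to a continuous map \(\HH\cup X\to\overline\HH\), and
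\[
\omega(z)=\Lambda[V_z]\qquad\text{for all }z\in\HH\cup X,
\]
the integral being absolutely convergent. If \(\omega(z)\in\HH\), then it is the only zero of \(V_z\) in \(\HH\), and it is simple. Otherwise \(V_z\) has no zero in \(\HH\).
\end{theorem}

\begin{proof}
Put \(q_\omega(\zeta)=(\zeta-\omega)(\zeta-\bar\omega)/(1+|\omega|^2)\) and \(q_\infty=1\). These polynomials depend continuously on \(\omega\in\overline\HH\). Suppose first that
\begin{equation}\label{BP}
V=q_\omega N,\qquad\omega\in\overline\HH,\quad N\not\equiv0\text{ a Pick function}.
\end{equation}
Since \(N\) has no zero in \(\HH\), the zeros of \(V\) are as claimed. The imaginary part of \(\log N\) is bounded. Hence \(\log N\), as a function of \(u=(\zeta-i)/(\zeta+i)\), belongs to the Hardy space \(H^2\) of the unit disk. As \(du=2i(t+i)^{-2}dt\), Cauchy's theorem for \(H^2\) gives
\[
\int_{-\infty}^\infty\frac{\log N(t)}{(t+i)^2}\,dt=0,
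\]
with absolute convergence. Moreover, \(\log V=\log q_\omega+\log N\) almost everywhere on \(\RR\). This proves \(\Lambda[V]=\omega\) if \(\omega=\infty\).

For finite \(\omega\), the function \(\log q_\omega(t)\) is the sum of a constant, of \(\log(t-\bar\omega)\), and of the complex conjugate of the latter. The first two terms contribute nothing, by the same argument. The third continues to the lower half-plane as a branch of \(\log(t-\omega)\). Closing the contour there, the residue at \(-i\) gives
\[
\frac1{2\pi i}\int_{-\infty}^\infty\frac{\log q_\omega(t)}{(t+i)^2}\,dt=\frac1{\omega+i}.
\]
Thus \eqref{BP} implies \(\Lambda[V]=\omega\) in all cases.

Next we prove \eqref{BP} for \(V_z\) with \(z\in\HH\). Let \(q=q_{\omega(z)}\). The function \(\kappa=p/q\) is continuous on \(\RR\cup\{\infty\}\), and \(\kappa\,d\tau\geq0\). The polynomial \(p(\zeta)-\kappa(t)q(\zeta)\) vanishes at \(\zeta=t\) if \(t\) is finite, and has degree at most one if \(t=\infty\). In both cases its product with \(K_t(\zeta)\) is a real polynomial in \(\zeta\) of degree at most two. Integrating in \(t\), we find
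\[
V_z(\zeta)=p_1(\zeta)+q(\zeta)\int K_t(\zeta)\kappa(t)\,d\tau(t)
\]
with a real polynomial \(p_1\) of degree at most two. Since \(p_1\) vanishes at the nonreal point \(\omega(z)\), it is a real multiple of \(q\). So \(V_z/q\) is a Pick function.

Finally, let functions \(q_{\omega_n}N_n\) of the form \eqref{BP} converge locally uniformly to \(V\not\equiv0\). Along a subsequence with \(\omega_n\to\omega\in\overline\HH\), the \(N_n\) converge locally uniformly on \(\HH\setminus\{\omega\}\), hence on \(\HH\) by the maximum principle. So \(V\) satisfies \eqref{BP} and \(\omega=\Lambda[V]\). In particular the whole sequence \(\omega_n\) converges to \(\Lambda[V]\). Applied to points of \(\HH\) tending to \(x\in X\), this gives \eqref{BP} for \(V_x\). Applied to any convergent sequence in \(\HH\cup X\), it then gives the continuity of \(z\mapsto\Lambda[V_z]\).
\end{proof}

Let \(\mathcal P\) be the class of analytic functions \(\phi\) on \(\Omega\) which are real on \((-\infty,0)\) and satisfy \(\Im\phi\geq0\) on \(\HH\).

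\begin{theorem}\label{general}
Let \(\mu\) be a probability measure on \([0,\infty)\). Suppose that, on some interval of the negative axis,
\begin{equation}\label{param}
w_\mu(R(\zeta))=W(\zeta),\qquad R(\zeta)=\zeta e^{-\phi(\zeta)},
\end{equation}
where \(\phi\in\mathcal P\) and \(W\) is analytic on \(\Omega\). Then
\begin{equation}\label{omega}
\omega(z)=\Lambda\big[t\,(\log z-\log t+\phi(t))\big]
\end{equation}
defines a continuous map \(\HH\cup(0,\infty)\to\overline\HH\). It maps \(\HH\) into \(\HH\), and \(w_\mu=W\circ\omega\) there. The equation
\begin{equation}\label{logeq}
\log\zeta-\phi(\zeta)=\log z
\end{equation}
has a root \(\zeta\in\HH\) if and only if \(\omega(z)\in\HH\). In that case \(\omega(z)\) is its only root in \(\HH\) and is simple. On the open set \(E=\{x>0\mid\omega(x)\in\HH\}\) the measure \(\mu\) is absolutely continuous, with the real analytic density
\begin{equation}\label{density}
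\frac{d\mu}{dx}(x)=-\frac1{\pi x}\Im W(\omega(x)).
\end{equation}
\end{theorem}

\begin{proof}
We use the following result of Bercovici and Voiculescu \cite{BV}; see also \cite[Section 2]{BWZ}. For \(\phi\in\mathcal P\) there is an analytic map \(\omega:\Omega\to\Omega\) with \(R(\omega(z))=z\) which sends each of \(\HH\) and \((-\infty,0)\) into itself. (It is the \(\eta\)-transform of an infinitely divisible law.)

On the negative axis \(\phi'\geq0\), so \(R'=e^{-\phi}(1-\zeta\phi')>0\) there. Hence \(\omega(R(\zeta))=\zeta\) for \(\zeta<0\). By \eqref{param} and the identity theorem, \(w_\mu=W\circ\omega\) on \(\Omega\). The function \(\log\omega(z)-\phi(\omega(z))-\log z\) takes values in \(2\pi i\mathbb Z\) on \(\HH\) and tends to zero at the negative axis. So \(\omega(z)\) is a zero of
\[
V_z(\zeta)=\zeta\,(\log z-\log\zeta+\phi(\zeta)),\qquad z\in\HH.
\]

The Nevanlinna measure \(\tau_0\) of \(\phi\) does not charge \((-\infty,0)\). The integrals of \(K_t(\zeta)(1+t^2)^{-1}\) over \(\RR\) and over \((-\infty,0)\) are \(i\pi\) and \(\log\zeta\), respectively. Therefore \(V_z\) has the representation in \eqref{form} with \(p(\zeta)=\zeta\), with \(p_0\) a real multiple of \(\zeta\), and with
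\[
d\tau(t)=d\tau_0(t)+\left(\frac{\arg z}{\pi}-1_{(-\infty,0)}(t)\right)\frac{dt}{1+t^2}.
\]
This measure has the sign of \(t\), as required. For \(z\in\HH\cup(0,\infty)\) we have \(\Im V_z(-1)=\pi-\arg z>0\), so \(V_z\not\equiv0\).

Theorem \ref{root} with \(X=(0,\infty)\) now gives all the assertions about \(\omega\) and \eqref{logeq}. Since the root is simple, the implicit function theorem continues \(\omega\), and hence \(w_\mu\), analytically across \(E\). Stieltjes inversion yields \eqref{density}.
\end{proof}

\begin{remark}\label{contains}
Let \(\mu\neq\delta_0\) have compact support, and let \(P(w_\mu)=zQ(w_\mu)\) with real polynomials \(P,Q\). Then \(P/Q\) has a simple pole with positive residue at \(1\). Suppose that it has no other pole and no zero in an open sector \(|\arg t|<\alpha\), where \(0<\alpha\leq\pi\). On \(D=\{-\alpha<\arg t<0\}\) take the branch \(L\) of \(\log(P/Q)\) which is real on \((1,\infty)\). Then \(\Im L=\pi\) on \((0,1)\). Theorem \ref{general} applies as soon as
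\begin{equation}\label{onesided}
\Im L\leq0\quad\text{almost everywhere on the ray }\arg t=-\alpha.
\end{equation}
Indeed, \(W(\zeta)=(\zeta/(\zeta-1))^{\alpha/\pi}\) maps \(\HH\) conformally onto \(D\). It sends \((-\infty,0)\), \((0,1)\) and \((1,\infty)\) to \((0,1)\), the ray and \((1,\infty)\), respectively. So \(\phi(\zeta)=\log\zeta-L(W(\zeta))\) has a bounded imaginary part whose boundary values are nonnegative and vanish on the negative axis. Thus \(\phi\in\mathcal P\), and \eqref{param} holds near \(-\infty\).

The hypotheses of \cite[Theorem 2.1]{Neu} imply these conditions. By the proof given there, \(1\) is the only zero of \(Q\) in the open sector. Moreover, for \(0<x<x^\ast\) the two roots of \(P-xQ\) in the sector are the nonreal boundary values of \(w_\mu\), and they tend to \(0\) with \(x\). Hence \(P\) has no zero in the open sector, since it would attract a third root.

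Now follow the ray from infinity to the origin. The function \(\Im L\) starts at \(-(\deg P-\deg Q)\alpha<0\). It never vanishes, because \(P/Q\) takes no positive value on the ray. By assumption \(P\) has no zero on the ray, and at a pole \(\Im L\) could only jump downwards. This proves \eqref{onesided}. Also \((0,x^\ast)\subset E\), because \(w_\mu(x)\in D\) on this interval.
\end{remark}

We return to the measures \(\mu_{a,b}\). Put \(b_j=\infty\) for \(j>s\), and
\[
u_j=\frac{a_j}{1+a_j},\qquad v_j=\frac{b_j}{1+b_j},\qquad\beta=\sum_{j=1}^r(b_j-a_j)\in(0,\infty],
\]
so that \(v_j=1\) for the Gaussian factors. Let \(m\) be the number of indices with \(a_j=0\). We define
\begin{equation}\label{RI}
R(\zeta)=\zeta\,\Phi\Big(\frac{\zeta}{\zeta-1}\Big)=C\zeta\prod_{j=1}^r\frac{\zeta-u_j}{\zeta-v_j},\qquad
I(t)=\sum_{j=1}^r\int_{u_j}^{v_j}\frac{t\,dy}{(y-t)^2},
\end{equation}
where \(C=\Phi(1)\), and we set \(J=\{t>0\mid I(t)\leq1\}\). The roots in \eqref{main} are the limits from \(\HH\) of the branches which are positive for \(t>1\).

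\begin{theorem}\label{products}
Let \(r\geq1\), \(0\leq s\leq r\) and \(0\leq a_j<b_j\). Then
\[
\mu_{a,b}=\max(1-\beta,0)\,\delta_1+\rho(x)\,dx.
\]
If \(r>s\), then \(\rho(x)\) is given by \eqref{main} for every \(x>0\), and the integral converges absolutely. If \(r=s\), then \eqref{main} holds for every positive \(x\neq1\), as a principal value at infinity. Moreover:
\begin{enumerate}
\item[(i)] The density is positive and analytic on \(E=(0,\infty)\setminus R(J)\) and vanishes elsewhere. The set \(E\) consists of at most \(r\) bounded intervals. It is a single interval if \(b_j-a_j\geq1\) for all \(j\).
\item[(ii)] If \(m=0\), the origin is not in the support. If \(m\geq1\) and \(c_0=\lim_{t\to0}\Phi(t)/t^m\), then
\[
\rho(x)\sim\frac{\sin\frac{\pi}{m+1}}{\pi\,c_0^{1/(m+1)}}\,x^{-m/(m+1)},\qquad x\to0+.
\]
\item[(iii)] The positive endpoints of the intervals of \(E\) are the points \(x_0=R(t_0)\) with \(I(t_0)=1\). Put \(d=3\) if \(t_0\) is isolated in \(J\) and \(d=2\) otherwise. Then \(\gamma=|R^{(d)}(t_0)|/d!\) is positive, and for \(t_0\neq1\)
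\[
\rho(x)\sim\frac{\sin(\pi/d)}{\pi x_0(t_0-1)^2}\left(\frac{|x-x_0|}{\gamma}\right)^{1/d},\qquad x\to x_0,\ x\in E.
\]
The case \(t_0=1\) occurs exactly when \(\beta=1\). Then \(x_0=1\) is the right endpoint of the support, and \(\rho(x)\sim\pi^{-1}\sqrt{\gamma/(1-x)}\) as \(x\to1-\).
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{alg} and \eqref{RI}, condition \eqref{param} holds near \(-\infty\) with
\[
W(\zeta)=\frac{\zeta}{\zeta-1},\qquad\phi(\zeta)=-\log C+\sum_{j=1}^r\int_{u_j}^{v_j}\frac{dy}{y-\zeta},
\]
and \(\phi\in\mathcal P\). Let \(\omega\) and \(E\) be as in Theorem \ref{general}. We begin by identifying \(E\).

Let \(x>0\) lie outside \(E\), and put \(t=\omega(x)\). By continuity \(R(t)=x\), which excludes \(t\leq0\) and \(t=\infty\). Equation \eqref{logeq} gives
\begin{equation}\label{fatou}
\frac{\Im\omega(z)}{\arg\omega(z)}\sum_{j=1}^r\int_{u_j}^{v_j}\frac{dy}{|y-\omega(z)|^2}\leq1,\qquad z\in\HH\cup E.
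\end{equation}
Letting \(z\to x\), Fatou's lemma shows that \(t\in J\).

Conversely, let \(t\in J\). Since \(I=\infty\) at the positive points of \(\Sigma=\bigcup_j[u_j,v_j]\), we have \(t\notin\Sigma\) and \(R(t)>0\). For \(\zeta=te^{i\theta}\) with \(0<\theta<\pi\), the inequality \(|y-\zeta|\geq|y-t|\) gives
\[
0<\Im\phi(\zeta)\leq I(t)\sin\theta<\theta.
\]
So \(z=R(\zeta)\) lies in \(\HH\), and \(\zeta\) solves \eqref{logeq}. By uniqueness \(\omega(R(\zeta))=\zeta\), and letting \(\theta\to0\) gives \(\omega(R(t))=t\). Hence \(E=(0,\infty)\setminus R(J)\), and \(R\) is injective on \(J\).

We have \(I(1)=\beta\). Thus \(\omega(x)=1\) occurs only if \(\beta\leq1\), in which case \(r=s\) and \(x=R(1)=1\). The mass at this point is
\[
\lim_{z\to1}\frac{z-1}{z}\,W(\omega(z))=\lim_{\zeta\to1}\frac{R(\zeta)-1}{\zeta-1}=1-\beta,
\]
where we used the identity
\begin{equation}\label{logder}
tR'(t)/R(t)=1-I(t),\qquad t\in(0,\infty)\setminus\Sigma.
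\end{equation}
At all other \(x>0\) the function \(w=W\circ\omega\) has finite continuous boundary values. There is no mass at the origin, because \(R(\zeta)\to0\) and \(w(R(\zeta))=W(\zeta)\to0\) as \(\zeta\to0-\). So \(\mu_{a,b}\) has the stated form, with \(\rho=0\) outside \(E\) and
\begin{equation}\label{rho}
\rho(x)=\frac{\Im\omega(x)}{\pi x\,|\omega(x)-1|^2}>0,\qquad x\in E.
\end{equation}

We now prove \eqref{main}. Fix \(x\) as in the statement. For \(t\in\HH\) let
\[
A(t)=\sum_{j=1}^r\log(t+a_j)-\sum_{j=1}^s\log(t+b_j)-\log x,\qquad B(t)=A(t)-\log(1-1/t).
\]
Since \(a_j<b_j\), we have \(0<\Im A<r\pi\) and \(-\pi<\Im B<r\pi\). The function in \eqref{main} is
\[
g(t)=1+\frac{1-(1-1/t)^{1/r}}{e^{A(t)/r}-1}=\frac{1-e^{-B(t)/r}}{1-e^{-A(t)/r}}.
\]
By the bounds on \(\Im A\) and \(\Im B\), it is analytic in \(\HH\) and has the same zeros as \(B\), with multiplicities. The substitution \(\zeta=\bar t/(\bar t-1)\) maps \(\HH\) onto itself and gives
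\[
\overline{B(t)}=\log\zeta-\phi(\zeta)-\log x.
\]
By Theorem \ref{general}, \(g\) therefore has no zero in \(\HH\) if \(x\notin E\). If \(x\in E\), it has the single simple zero \(t^\ast=\overline{W(\omega(x))}\), and \(\Im t^\ast=\pi x\rho(x)\). Put \(\Theta=1\) in the first case and \(\Theta(t)=(t-t^\ast)/(t-\overline{t^\ast})\) in the second.

Uniformly as \(t\to\infty\) in the closed half-plane, \(g(t)=1+c/t+o(1/t)\) with a real constant \(c\). Indeed, if \(r>s\), then \(g(t)-1=O(|t|^{-1-(r-s)/r})\), and if \(r=s\), then \(1/c=r(x^{-1/r}-1)\). So \(g/\Theta\) has an analytic logarithm \(h\) in \(\HH\) with
\[
h(t)=\frac{c+2\pi ix\rho(x)}{t}+o(1/t).
\]
As \(g\) is algebraic, \(h\) is continuous up to \(\RR\) apart from finitely many logarithmic singularities. Cauchy's theorem on large half-disks yields
\[
\lim_{T\to\infty}\int_{-T}^Th(t)\,dt=-i\pi\big(c+2\pi ix\rho(x)\big).
\]
On \(\RR\) we have \(|\Theta|=1\), so \(\Re h=\log|g|\). Taking real parts proves \eqref{main}. For \(r>s\) the estimate of \(g-1\) gives absolute convergence.

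To finish (i), note that
\[
\frac{t}{(y-t)^2}=\frac{1}{4y\sinh^2\big(\frac12\log(t/y)\big)}.
\]
Hence, outside \(\Sigma\), the function \(I\) has a positive second derivative with respect to \(\log t\). It tends to infinity at the positive points of \(\Sigma\). It tends to zero at infinity, and also at the origin if \(m=0\). Consequently \(J\) consists of a half-line \([t_+,\infty)\), an interval \((0,t_-]\) if \(m=0\), and at most one compact interval or point in each of the at most \(r-1\) gaps between components of \(\Sigma\).

The images of these pieces under \(R\) are disjoint, and \(R(0)=0\), \(R(\infty)=\infty\). This proves the bound on the number of intervals, the first assertion of (ii), and the description of the endpoints in (iii). If \(t\) lies in a gap, then \(v_j<t<1\) for some \(j\), and
\[
I(t)>\int_{u_j}^{v_j}\frac{dy}{(1-y)^2}=b_j-a_j.
\]
So \(J\) meets no gap if all \(b_j-a_j\geq1\).

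For (ii) let \(m\geq1\). Then \(E\) contains an interval \((0,\varepsilon)\). Every cluster value of \(\omega(x)\) as \(x\to0+\) is a zero of \(R\), hence one of the \(u_j\). A positive \(u_j\) is excluded by \eqref{fatou} and Fatou's lemma. Thus \(\omega(x)\to0\), and \eqref{logeq} becomes
\[
(m+1)\log\omega(x)-i\pi m+\log c_0+o(1)=\log x.
\]
It follows that \(\omega(x)\sim(x/c_0)^{1/(m+1)}e^{i\pi m/(m+1)}\), and \eqref{rho} gives (ii).

For (iii), convexity shows that \(I-1\) has a double zero at an isolated point of \(J\), and a simple zero at the other boundary points. By \eqref{logder}, near \(t_0\) we can write \(R(\zeta)-x_0=\pm\gamma\chi(\zeta)^d\), where \(\chi\) is analytic, real on the real axis, and \(\chi(\zeta)\sim\zeta-t_0\). For \(x\in E\) near \(x_0\), the number \(\chi(\omega(x))\) is a \(d\)-th root of \(\pm(x-x_0)/\gamma\) lying in \(\HH\). Hence
\[
|\omega(x)-t_0|\sim(|x-x_0|/\gamma)^{1/d},\qquad\Im\omega(x)\sim\sin(\pi/d)\,|\omega(x)-t_0|.
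\]
If \(t_0=1\), then \(\beta=1\), \(t_0=t_+\) and \(d=2\). Both formulas in (iii) now follow from \eqref{rho}.
\end{proof}

\begin{remark}
For \(\Phi(t)=t^r/(t+1)^s\), formula \eqref{main} covers at once the three cases \(r\geq s+2\), \(r=s+1\) and \(r=s\) of \cite{Neu}. As a check, take \(r=1\) and \(s=0\). The integrand is \(\log|(t^2-xt+x)/(t(t-x))|\). For \(0<x<4\) its integral is \(\pi\sqrt{4x-x^2}\), which gives the Marchenko--Pastur density.
\end{remark}

\begin{remark}
Describing the support through the function \(I\) is the method of \cite{Biane1,HZ,BWZ}, and (i)--(iii) make it explicit for \(\mu_{a,b}\). General results on connected supports, square root edges and cusps are in \cite{BBH2,Ji,BWZ}. The bound in (i) is attained when \(s=r\), the \(a_j\) are distinct and the differences \(b_j-a_j\) are small, since then \(I<1\) at the midpoint of every gap.
\end{remark}

\section{Density of singular values of products with arbitrary invariant factors}

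If \eqref{product} is multiplied by further independent unitarily invariant matrices, then \(\mu_{a,b}\) is convolved with their limiting distributions of squared singular values. In general no algebraic equation remains. For a probability measure \(\sigma\neq\delta_0\) on \([0,\infty)\) put
\[
M_\sigma=\frac{w_\sigma}{w_\sigma-1},\qquad H_\sigma(z)=\frac{M_\sigma(z)}{z}.
\]
We use the following facts from \cite[Section 2]{Ji}. Both functions are analytic on \(\Omega\). The function \(M_\sigma\) maps \(\HH\) into \(\HH\). On \((-\infty,0)\) it is negative and strictly increasing, with \(M_\sigma(-\infty)=-\infty\). The function \(H_\sigma\) is a positive constant if \(\sigma\) is a point mass, and otherwise it maps \(\HH\) into \(\HH\). The convolution is characterized by
\begin{equation}\label{mult}
y\,M_{\mu_1\boxtimes\mu_2}^{-1}(y)=M_{\mu_1}^{-1}(y)\,M_{\mu_2}^{-1}(y)\qquad\text{for }y\text{ near }-\infty.
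\end{equation}
If neither factor is a point mass, the singular part of the convolution consists of finitely many atoms, which are known explicitly \cite[Theorem 3.1]{Ji}. So only the density remains to be found.

By \cite{BV} (see also \cite[Section 2]{BWZ}), a measure \(\lambda\neq\delta_0\) is \(\boxtimes\)-infinitely divisible if and only if \(M_\lambda^{-1}(y)=ye^{-\phi_\lambda(y)}\) with \(\phi_\lambda\in\mathcal P\). In terms of the \(S\)-transform, \(\phi_\lambda(y)=\log S_\lambda(1/(y-1))\) for \(y<0\).

\begin{theorem}\label{divisible}
Let \(\lambda\) be a \(\boxtimes\)-infinitely divisible probability measure on \([0,\infty)\) which is not a point mass. Let \(\sigma\neq\delta_0\) be any probability measure on \([0,\infty)\), and let \(k\geq1\) be an integer. For \(x>0\) put
\[
\omega(x)=\Lambda\Big[t\,\big(\log x-\log t+\phi_\lambda(M_\sigma(t))+(k-1)\log H_\sigma(t)\big)\Big].
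\]
On the open set \(E=\{x>0\mid\omega(x)\in\HH\}\), the measure \(\mu=\lambda\boxtimes\sigma^{\boxtimes k}\) has the positive analytic density
\[
\frac{d\mu}{dx}(x)=\frac{\Im\omega(x)}{\pi x}\int\frac{y\,d\sigma(y)}{|\omega(x)-y|^2}.
\]
Its density vanishes almost everywhere outside \(E\).
\end{theorem}

\begin{proof}
The function \(\phi=\phi_\lambda\circ M_\sigma+(k-1)\log H_\sigma\) belongs to \(\mathcal P\). For \(\zeta\) near \(-\infty\) and \(y=M_\sigma(\zeta)\), equation \eqref{mult} gives
\[
M_\mu^{-1}(y)=y\,(\zeta/y)^ke^{-\phi_\lambda(y)}=\zeta e^{-\phi(\zeta)}.
\]
Thus \eqref{param} holds with \(W=w_\sigma\), and Theorem \ref{general} gives the assertion on \(E\).

By Fatou's theorem, the Pick functions \(-w_\mu\), \(\omega\) and \(-1/\omega\) have finite boundary values at almost every \(x>0\). Let \(x\notin E\) be such a point. Then \(\omega(x)\) is real and nonzero. It is not negative, since \(R(\zeta)=\zeta e^{-\phi(\zeta)}\) is continuous and negative at negative points. Hence, as \(z=x+i\varepsilon\to x\),
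\[
0\leq\Im\phi_\lambda(M_\mu(z))\leq\Im\phi(\omega(z))=\arg\omega(z)-\arg z\to0.
\]
As \(\lambda\) is not a point mass, \(\Im\phi_\lambda>0\) in \(\HH\). Therefore \(M_\mu(x)\notin\HH\), which means that \(w_\mu(x)\) is real.
\end{proof}

\begin{remark}
The choice \(\sigma=\delta_1\) gives the density of every nondegenerate infinitely divisible law, with no condition on its support or moments. Taking \(\lambda=\mu_{a,b}\) and \(k=1\) gives the product \eqref{product} with an arbitrary covariance matrix. Inverse factors are included as well, because the image of \(\lambda\) under \(x\mapsto1/x\) corresponds to the function \(-\phi_\lambda(1/\zeta)\in\mathcal P\).
\end{remark}

Finally we drop infinite divisibility altogether.

\begin{theorem}\label{pair}
Let \(\mu_1,\mu_2\) be probability measures on \([0,\infty)\) which are not point masses, and let \(H_j=H_{\mu_j}\). Let \(X\) be the set of \(x>0\) for which \(\zeta\mapsto xH_2(xH_1(\zeta))\) is not the identity. Then \(X=(0,\infty)\), except that one point may be missing when both measures are supported on two points. The formulas
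\[
\omega_1(z)=\Lambda\big[zH_2(zH_1(t))-t\big],\qquad\omega_2(z)=\Lambda\big[zH_1(zH_2(t))-t\big]
\]
define continuous maps \(\HH\cup X\to\overline\HH\), and \(\mu=\mu_1\boxtimes\mu_2\) satisfies
\begin{equation}\label{Fpair}
F_\mu(z)=\frac1z+\frac1{\omega_1(z)\omega_2(z)-z},\qquad z\in\HH.
\end{equation}
On the open set \(E=\{x\in X\mid\omega_1(x)\in\HH\}\), the measure \(\mu\) has the positive analytic density
\begin{equation}\label{denspair}
\frac{d\mu}{dx}(x)=\frac1\pi\Im\frac1{x-\omega_1(x)\omega_2(x)}.
\end{equation}
Both sides of \eqref{denspair} vanish at almost every \(x>0\) outside \(E\).
\end{theorem}

\begin{proof}
We use the subordination theorem \cite{Biane2,BB} in the form of \cite[Proposition 2.5]{Ji}. It provides analytic maps \(\omega_1,\omega_2:\HH\to\HH\) with
\[
M_\mu(z)=M_{\mu_1}(\omega_1(z))=M_{\mu_2}(\omega_2(z))=\frac{\omega_1(z)\omega_2(z)}{z}.
\]
These identities imply \eqref{Fpair} and
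\begin{equation}\label{system}
\omega_2(z)=zH_1(\omega_1(z)),\qquad\omega_1(z)=zH_2(\omega_2(z)).
\end{equation}
As in \cite{BB}, \(\omega_1(z)\) is therefore a fixed point of
\[
f_z(\zeta)=zH_2(zH_1(\zeta))=\frac{M_{\mu_2}(zH_1(\zeta))}{H_1(\zeta)}.
\]
We check the assumptions of Theorem \ref{root} for \(V_z(\zeta)=f_z(\zeta)-\zeta\).

Let \(\theta=\arg z\in[0,\pi)\) and \(\zeta\in\HH\). The point \(\xi=zH_1(\zeta)\) has an argument \(\psi\in(\theta,\theta+\pi)\), so it lies in \(\Omega\). If \(\psi<\pi\), then both \(H_2(\xi)\) and \(\xi H_2(\xi)\) lie in \(\HH\), so \(0<\arg H_2(\xi)<\pi-\psi\). If \(\psi>\pi\), reflection gives \(\pi-\psi<\arg H_2(\xi)<0\). If \(\psi=\pi\), then \(\theta>0\) and \(H_2(\xi)>0\). In every case \(0<\theta+\arg H_2(\xi)<\pi\). Thus \(f_z\) is a Pick function which depends continuously on \(z\), and \(V_z\) has the form \eqref{form} with \(p=1\).

For \(z\in\HH\) we have \(f_z(-1)\in\HH\), because \(H_1(-1)>0\). Hence \(V_z\not\equiv0\). If \(f_x=f_{x'}\) with \(x,x'>0\), then \(M_{\mu_2}(xy)=M_{\mu_2}(x'y)\) on the open set \(H_1(\HH)\), and so on \(\Omega\). Strict monotonicity on the negative axis gives \(x=x'\). So \(f_x\) is the identity for at most one \(x\). In that case, by the Schwarz--Pick lemma, \(xH_1\) and \(xH_2\) are mutually inverse automorphisms of \(\HH\). Then \(F_{\mu_j}(\zeta)=1/(\zeta-1/H_j(\zeta))\) is rational of degree at most two, so each \(\mu_j\) is supported on two points. This also shows that \(X\) is unchanged when the indices are exchanged.

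Theorem \ref{root} now gives the continuous extension of \(\omega_1\) and its formula, and by symmetry the same holds for \(\omega_2\). For \(x\in E\) the zero \(\omega_1(x)\) of \(V_x\) is simple. So \(\omega_1\), \(\omega_2\) and \(w_\mu=w_{\mu_1}\circ\omega_1\) continue analytically across \(E\), and \(\Im w_\mu(x)<0\) there. Stieltjes inversion of \eqref{Fpair} gives \eqref{denspair}.

If \(x\in X\setminus E\), then \eqref{system} shows that \(\omega_2(x)\notin\HH\) as well. For almost every such \(x\), the values \(\omega_1(x)\), \(\omega_2(x)\) and \(F_\mu(x)\) are finite. By \eqref{Fpair}, \(\omega_1(x)\omega_2(x)\) is then a real number different from \(x\), and \(F_\mu(x)\) is real. This proves the last assertion.
\end{proof}

\begin{remark}
The boundary continuity of the subordination functions is known \cite{BBH1}, and so is the analyticity of the density outside a closed null set (see \cite{Ji}). What Theorem \ref{pair} adds is their explicit values. It also gives \(H_\mu(z)=\omega_1(z)\omega_2(z)/z^2\) on all of \(\HH\), so it can be applied repeatedly. In this way it covers any finite number of arbitrary factors, although the integrals are then nested.
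\end{remark}

\end{document}
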